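# Counting strongly uncontrollable network topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected graph is strongly uncontrollable if its Laplacian eigenvalues are distinct and yet no set of leaders, all receiving the same signal, controls the consensus dynamics. In this paper, we count these graphs asymptotically. As $n\to\infty$, their number up to isomorphism is $(1+o(1))\,4^{n-7}g(n-8)$, where $g(n)$ is the number of graphs on $n$ vertices. A uniformly random labelled graph is strongly uncontrollable with probability $(2^{18}+o(1))\,n^8\,64^{-n}$. We also show that almost every strongly uncontrollable graph has exactly four pairs of twin nodes, and that these eight nodes form an explicit obstruction to controllability.

## I. Introduction

A recurring aim in the study of multi-agent systems is to explain uncontrollability through the topology of the network. Symmetries and equitable partitions are the standard explanations [1], but they usually rule out only some choices of leaders. Aguilar and Gharesifard [2] found graphs whose Laplacian matrix $L$ has distinct eigenvalues and for which $(L,b)$ is uncontrollable for *every* binary vector $b$. Aguilar [3] gave a sufficient condition for this *strong uncontrollability* among *twin graphs*, which have simple spectrum and $\lfloor (n-1)/2\rfloor$ pairs of twin nodes. He also computed the number $s(n)$ of strongly uncontrollable graphs for $n=8,\dots,12$, obtaining $10, 12, 91, 232, 1749$.

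The question behind this paper is the following: How fast does $s(n)$ grow, and what does a typical strongly uncontrollable graph look like? We know of no earlier asymptotic result; the recent survey [4] reports only the enumeration above. The closest work concerns typical random graphs. Their adjacency matrices have simple spectrum [5] and are controllable from the all ones vector [6]. Their Laplacian matrices have simple spectrum and unstructured eigenvectors [7]. The failure probabilities in these results are polynomial or $n^{-\omega(1)}$, far too large to resolve the event studied here.

Our main result, Theorem V.2, is that
$$s(n)\sim 4^{n-7}\,g(n-8)\sim 2^{22}\,n^8\,64^{-n}\,g(n).$$
Moreover, almost all of these graphs have exactly four twin pairs, arranged in what we call a *twin block*. Twin graphs therefore make up a vanishing fraction of the strongly uncontrollable graphs. However, the mechanism found in [3] is the typical one once it is confined to eight nodes, and a twin block already occurs in the 11-vertex example of [3].

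The rest of the paper proceeds as follows. Section II collects notation and known results. Section III shows that, outside a negligible set of graphs, strong uncontrollability is caused by a bounded set of nodes. Section IV treats twin blocks, and Section V shows that all other obstructions are negligible. Two finite case analyses are carried out by hand in the Appendices.

## II. Preliminaries

### A. Notation

Graphs are simple, $V$ is the vertex set, and $L=D-A$. Eigenvalues and eigenvectors of a graph are those of $L$. We write $e$ for the all ones vector, $e_v$ for a standard basis vector, $1_K$ for the characteristic vector of $K$, and $u(K)=\sum_{v\in K}u_v$. The principal submatrix of $L$ on $S$ is $L_S$.

Vertices $v,w$ are *twins* if they have the same neighbors outside $\{v,w\}$. Equivalently, the *Faria vector* $e_v-e_w$ is an eigenvector.

The uniformly random labelled graph is $G(n,1/2)$, and $\xi_{vw}$ is the indicator of the edge $vw$. "With high probability" means with probability $1-o(1)$. We recall that $g(n)\sim 2^{\binom n2}/n!$ [8], and that an $r$-dimensional affine subspace contains at most $2^r$ binary vectors.

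### B. Covers

A family of vectors is a *cover* if every binary vector is orthogonal to one of its members. By the Popov–Belevitch–Hautus test, a connected graph with simple spectrum is strongly uncontrollable if and only if its eigenvectors form a cover. If all members sum to zero, one may equivalently test sign vectors $\sigma\in\{\pm1\}^n$.

We use two results from the literature. The first settles a conjecture of Saxton [9], and the second was obtained by exhaustive search.

**Theorem II.1** (Wu and Yang [10, Prop. 1.4]). *Let $f_1,\dots,f_k$ be real linear forms, any $j$ of which together involve at least $2j-1$ variables. For all real $c_1,\dots,c_k$, some binary $b$ has $f_i(b)\ne c_i$ for every $i$.*

**Theorem II.2** ([3]). *No graph on at most seven vertices is strongly uncontrollable.*

The following consequence of Theorem II.1 is not new; compare the essential covers of [9].

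**Lemma II.1.** *The supports of the $k$ vectors of a minimal cover have at most $2k-2$ elements in total.*

*Proof.* By Theorem II.1, some nonempty subfamily $\mathcal F$ has total support of size at most $2|\mathcal F|-2$. Take $\mathcal F$ maximal. If it is a proper subfamily, fix $b$ on its support so that no member of $\mathcal F$ is orthogonal to $b$. By maximality, any $j\ge1$ remaining vectors involve more than $2j$ further coordinates. Theorem II.1 then extends $b$ to an uncovered vector, a contradiction. ∎

### C. Anti-concentration

**Theorem II.3** (Erdős [11]; Sárközy and Szemerédi [12]). *Let $b$ be a uniformly random binary vector, and fix a real vector $a$ and a real number $c$. If $a$ has $s$ nonzero entries, then*
$$\Pr(a\cdot b=c)\le 2^{-s}\tbinom{s}{\lfloor s/2\rfloor}=O((s+1)^{-1/2}).$$
*If $a$ has $m$ distinct entries, then $\Pr(a\cdot b=c)=O(m^{-3/2})$.*

In particular, we have the following fact.

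**(F)** A nonzero vector is orthogonal to at most half of the sign vectors, and equality requires exactly two nonzero entries, of equal absolute value. Hence two nonzero vectors that each sum to zero never form a cover.

**Lemma II.2.** *Let $f_1,\dots,f_r$ be independent random linear functionals on a fixed space $E$, and let $E^\circ\subseteq E$. Suppose that $\Pr(f_i(y)=0)\le\rho_i$ for every $y\in E^\circ$. Then all $f_i$ vanish at a common point of $E^\circ$ with probability at most $\sum_{|I|\le\dim E}\prod_{i\notin I}\rho_i$.*

*Proof.* Some subfamily $(f_i)_{i\in I}$ with $|I|\le\dim E$ spans all the $f_i$. Fix $I$, condition on this subfamily, and choose a point of $E^\circ$ in its common kernel. All the other functionals must vanish at that point. ∎

## III. Eigenvectors of Random Networks

Put $\kappa=\lceil n^{3/4}\rceil$. A vector is *spread* if it takes more than $\kappa$ values on every set of at least $n/3$ vertices. It is *$t$-flat* if it is constant outside a set of at most $t$ vertices.

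**Proposition III.1.** *There is a constant $t$ such that $G(n,1/2)$ has the following properties with probability $1-O(2^{-8n})$:*

*(i) every eigenvector is $t$-flat or spread;*

*(ii) there are at most eight mutually orthogonal $t$-flat eigenvectors orthogonal to $e$.*

Two ideas in the proof also appear in [7]: solving for the unstructured part of an eigenvector, and reshuffling the neighbors of two vertices.

*Proof. Step 1: multiplicities.* Suppose that some principal submatrix has an eigenvalue $\lambda$ of multiplicity greater than $\kappa$. Inside it, choose a maximal set $U$ such that $L_U-\lambda I$ is nonsingular, a further vertex $v$, and a set $K$ of $\kappa$ further vertices. The Schur complement of $L_U-\lambda I$ in the shifted submatrix vanishes.

Fix $U,v,K$ and expose all pairs not contained in $K$. As an eigenvalue of $L_{U\cup\{v\}}$, the number $\lambda$ has at most $n$ possible values. Each value determines all edges inside $K$. The total probability is at most $n^2\,3^n\,2^{-\binom\kappa2}$. We may thus assume that principal submatrices have multiplicities at most $\kappa$.

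*Step 2: an eigenvector that is not spread has a level set of size at least $n/4$.* Let $y$ be a counterexample. After discarding singletons, $y$ takes $m\le\kappa$ distinct values on disjoint sets $D_1,\dots,D_m$. Here $2\le|D_j|<n/4$, and their union $D$ has $|D|\ge n/3-\kappa$.

Fix these sets. In each $D_j$, choose a representative and $\lceil |D_j|/10\rceil$ other vertices. Let $T$ consist of the latter, and let $F$ consist of the vertices of $D$ not chosen at all. Expose all pairs except those between $T$ and $F$.

A vector that is constant on each $D_j$ is determined by its coordinates outside $T\cup F$. The rows of $Ly=\lambda y$ outside $T\cup F$ are exposed and form a square eigenvalue problem in those coordinates. This leaves at most $n$ values of $\lambda$, each with a solution space $E$. A nonzero solution vanishing on $D$ is an eigenvector of $L_{V\setminus D}$, so $\dim E\le2\kappa$.

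Let $E^\circ$ consist of the solutions with $m$ distinct values on $D$. For $i\in F$, the functionals $((L-\lambda I)y)_i$ are independent, with random parts $\sum_{j\in T}\xi_{ij}(y_i-y_j)$. For $y\in E^\circ$, these coefficients take $m$ values, and at least $n/130$ of them are nonzero. Theorem II.3 gives
$$\rho_i=O\big(\min(m^{-3/2},n^{-1/2})\big)=O(m^{-6/5}n^{-1/10}).$$
Since $|F|-2\kappa\ge5|D|/6$, Lemma II.2 bounds the probability by $2^{O(n)}m^{-|D|}n^{-|D|/12}$. For each $D$ and $m$ there are at most $m^{|D|}$ partitions, so the total is $n^{-\Omega(n)}$.

*Step 3: such an eigenvector is flat.* Fix $Z$ with $n/4\le|Z|<n-t$, and choose $\lfloor n/8\rfloor$ disjoint pairs $\{i,i'\}$ in $Z$. For each pair, let $s_i$ count the vertices outside $Z$ adjacent to exactly one of $i,i'$. Expose everything except which of the two each such vertex is adjacent to.

The compression of $L$ to the vectors constant on $Z$ is now fixed. It has at most $n$ eigenspaces $E$, each of dimension at most $\kappa+1$ by Step 1. Let $E^\circ$ consist of the vectors for which $Z$ is an entire level set. The functionals $(Ly)_i-(Ly)_{i'}$ are independent, with $\rho_i=O((s_i+1)^{-1/2})$. The $s_i$ are independent binomial variables, so $\mathbb E\rho_i\le Ct^{-1/2}$ for an absolute constant $C$.

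Applying Lemma II.2 and summing over $Z$, we obtain the bound $n\,4^n(Ct^{-1/2})^{n/9}$. This is $O(2^{-9n})$ for a large constant $t$, which proves (i).

*Step 4.* Suppose that nine eigenvectors violate (ii). Write them as $c_le+z_l$, where the $z_l$ are linearly independent and supported in a set $S$ with $|S|\le9t$. The neighborhood $\xi\in\{0,1\}^S$ of each vertex outside $S$ satisfies the nine equations $\xi\cdot z_l=-\lambda_lc_l$. Thus all these neighborhoods lie in a subset of $\{0,1\}^S$ of density at most $2^{-9}$. Summing over $S$ and this subset gives $O(n^{9t}2^{-9n})$. ∎

From now on, "flat" means $t$-flat for this $t$.

**Definition III.1.** A *core* of a strongly uncontrollable graph is a minimal cover consisting of nonconstant eigenvectors. Its *support* is the union of their supports.

**Corollary III.1.** *Up to isomorphism, all but $O(2^{-7n}g(n))$ strongly uncontrollable graphs have a core whose support has at most $8t$ vertices.*

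*Proof.* If the spectrum is simple, each automorphism multiplies each eigenvector by $\pm1$, so there are at most $2^n$ automorphisms. Hence only $O(2^{-7n}g(n))$ isomorphism classes with simple spectrum violate (i) or (ii).

Any other graph with simple spectrum has at most eight eigenvectors with support of size at most $t$. Suppose that they do not form a cover. Then a random $b$ is orthogonal to none of them with probability at least $2^{-8t}$. By Theorem II.3, it is orthogonal to some other flat eigenvector with probability $O(n^{-1/2})$, and to some spread eigenvector with probability $O(n\kappa^{-3/2})=o(1)$. For large $n$, the graph is therefore not strongly uncontrollable. ∎

## IV. Twin Blocks

**Definition IV.1.** A *twin block* is an ordered pair of disjoint sets $X=C_1\cup C_2$ and $Y=C_3\cup C_4$, where the $C_i$ are four disjoint twin pairs, such that:

(a) every other vertex is adjacent to all or none of $X$, and to all or none of $Y$;

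(b) the edges between $X$ and $Y$ are precisely those joining $C_1$ to $C_3$ and $C_2$ to $C_4$;

(c) exactly one of $C_1,C_2$ is an edge, and exactly one of $C_3,C_4$ is an edge.

Label the pairs so that $C_1$ is an edge. There are then eight types of twin block, according to whether $C_3$ is an edge, whether $C_1$ is joined to $C_2$, and whether $C_3$ is joined to $C_4$. Each type has exactly $16$ automorphisms preserving $X$ and $Y$, and these extend to the whole graph.

Let $p$ and $q$ count the vertices outside the block that are adjacent to $X$ and to $Y$, respectively. Let $W_0$ be the space of vectors supported in $X\cup Y$ that sum to zero on each of $X$ and $Y$.

**Lemma IV.1.** *The space $W_0$ is $L$-invariant, and its eigenvectors form a cover. Its six eigenvalues lie in $[p,p+8]\cup[q,q+8]$, and they are distinct if $|p-q|\ge8$.*

*Proof.* Let $\alpha,\alpha'\in\{0,1\}$ record whether $C_1$ is joined to $C_2$, and whether $C_3$ is joined to $C_4$. The four Faria vectors have eigenvalues $p+2\alpha+\{2,4\}$ and $q+2\alpha'+\{2,4\}$. On the plane spanned by $1_{C_1}-1_{C_2}$ and $1_{C_3}-1_{C_4}$, the matrix of $L$ is
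$$\begin{bmatrix}p+2+4\alpha&-2\\-2&q+2+4\alpha'\end{bmatrix}.$$
Its eigenvalues lie in the stated intervals. They are irrational unless the diagonal entries differ by $0$ or $3$. Finally, a binary vector orthogonal to none of the four Faria vectors has exactly one nonzero entry in each $C_i$, so it is orthogonal to this plane. ∎

It remains to show that the rest of the network seldom creates a repeated eigenvalue.

**Theorem IV.1.** *Fix a twin block $(X,Y)$ and add a set $R$ of $n-8$ vertices inducing $G(n-8,1/2)$. Join each vertex of $R$ to $X$, and to $Y$, independently with probability $1/2$. With high probability, the resulting graph is strongly uncontrollable and has exactly four twin pairs.*

*Proof.* This model is $G(n,1/2)$ conditioned on an event of probability $2^{-28}64^{8-n}$. Thus Proposition III.1(i) still holds with high probability. Also, with high probability, the graph is connected and $|p-q|\ge8$. Put $U=(W_0+\mathbb Re)^\perp$.

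*Step 1: every eigenvector in $U$ is spread.* With high probability, for every $T\subseteq R$ with $|T|\le t$, the neighborhoods in $X\cup Y\cup T$ of the vertices in $R\setminus T$ include $\emptyset$, $X$, $Y$, and every singleton of $T$.

Let an eigenvector $y$ equal $c$ on $R\setminus T$. The eigenvalue equations at these vertices give $\lambda c=0$, then $y(X)=y(Y)=4c$ and $y=c$ on $T$. Hence every flat eigenvector lies in $W_0+\mathbb Re$. This proves the claim and shows that the $C_i$ are the only twin pairs.

*Step 2: $L$ has simple spectrum on $U$.* A spread vector separates at least half of the pairs in $R$. It therefore suffices to fix $v,w\in R$, put $f=e_v-e_w$, and show that the following event has probability $o(1)$: Step 1 holds, and $L|_U$ has an eigenspace $E$ with $\dim E\ge2$ that is not orthogonal to $f$.

With high probability, the set $D$ of other vertices in $R$ adjacent to exactly one of $v,w$ has at least $n/3$ elements. As in [7], expose everything except which of $v,w$ each vertex of $D$ is adjacent to. This fixes the compression of $L$ to $U\cap f^\perp$. Choose one eigenvector for each of its eigenvalues.

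The eigenvalue $\lambda$ of $E$ is among these, because $E\cap f^\perp\ne0$. Its chosen vector $y$ satisfies $(L-\lambda I)y=cf$, and pairing with $E$ gives $c=0$. Thus $y$ is spread and $f^TLy=0$. The random part of $f^TLy$ is $\sum_{j\in D}\pm(y_v-y_j)$. By Theorem II.3 and a union bound, the probability is $O(n\kappa^{-3/2})=o(1)$.

*Step 3: $W_0$ and $U$ share no eigenvalue.* Let $\theta$ be one of the six eigenvalues on $W_0$; it does not depend on $G[R]$. Let $\nu$ count the eigenvalues of $L|_U$ that are at most $\theta$. Put $Z=\sum(1-2\xi_{vw})$, summed over pairs in $R$. Every function $\psi$ of the graph satisfies
$$\mathbb E[\psi Z]=\tfrac12\sum_{vw}\mathbb E\big[\psi(G-vw)-\psi(G+vw)\big].\tag{1}$$

Adding the edge $vw$ adds $ff^T$ to $L$, so it cannot increase $\nu$. It strictly decreases $\nu$ if some $\theta$-eigenvector $y\in U$ has $y_v\ne y_w$. Indeed, take a subspace of $U$ on which $L+ff^T-\theta I$ is negative semidefinite. It does not contain $y$, and after adjoining $y$ we obtain a larger subspace on which $L-\theta I$ is negative semidefinite.

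With high probability $R$ contains at least $0.24n^2$ non-edges, and a spread vector separates at least $n^2/14$ of these. By (1), $\theta$ is an eigenvalue on $U$ with probability at most $28n^{-2}\mathbb E[\nu Z]+o(1)$.

Put $\ell=n^{1/6}$. Let $\phi$ equal $1$ below $\theta$ and $0$ above $\theta+\ell$, and be linear in between. Write $\operatorname{tr}\phi(L|_U)=\nu+\varepsilon$. Adding an edge raises the eigenvalues by a total of $2$, so (1) gives $\mathbb E[(\nu+\varepsilon)Z]\le n^2/\ell$.

The matrix $L_R$ is $L(G[R])$ plus a diagonal matrix with entries in $[0,8]$. By interlacing, $\varepsilon$ is at most $8$ plus the number of eigenvalues of $G[R]$ within $\ell+8$ of $p$ or $q$. Both $p$ and $q$ are binomial and independent of $G[R]$, so $\mathbb E\varepsilon=O(\ell\sqrt n)$. Since $0\le\varepsilon\le n$ and $\mathbb EZ^2\le n^2$, the Cauchy–Schwarz inequality gives
$$\mathbb E[\nu Z]\le n^2/\ell+O(n^{7/4}\ell^{1/2})=O(n^{11/6}).$$
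Thus the spectrum is simple with high probability, and Lemma IV.1 completes the proof. ∎

## V. Strongly Uncontrollable Graphs

### A. The most frequent cores

Let $u_1,\dots,u_k$ be a core with support $S$, and put $N=|S|$. Define
$$B=\{\xi\in\{0,1\}^S:\xi\cdot u_i=0\text{ for all }i\},\qquad \beta=2^{-N}|B|.$$
The neighborhood in $S$ of each outside vertex belongs to $B$. So $\beta$ is the price, per outside vertex, of preserving the core. A twin block has $N=8$ and $\beta=1/64$ when $|p-q|\ge8$.

Suppose that the core spans the space of vectors on $S$ that sum to zero on each cell of some partition of $S$. This space is invariant, so the partition is almost equitable: all vertices of a cell have the same number of neighbors in any other cell. Call two cells *linked* if the bipartite graph between them is neither empty nor complete. We record two facts.

- Linked cells cannot have coprime sizes.
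- The graph of links is connected. Otherwise, since the spectrum is simple, the core splits into two nonempty families with disjoint supports. One of these must itself be a cover, contrary to minimality.

The next two lemmas are proved in Appendices A and B.

**Lemma V.1.** *No core with integer eigenvalues spans this space for a partition with cell sizes $(3,3)$, $(3,3,3)$, $(2,4)$, $(2,2,4)$ or $(2,2,2,4)$.*

**Lemma V.2.** *Let $K_1,\dots,K_4$ be nonempty sets partitioning an eight-element set $S$. No core with integer eigenvalues spans*
$$\{u\in\mathbb R^S: u(K_1)=u(K_2)=-u(K_3)=-u(K_4)\}.$$

**Theorem V.1.** *There is a finite set $\Phi$ of integers with the following property. Suppose that a core has $\beta>1/64$, or has $\beta=1/64$ and $N\ge8$. Then $N=8$, and $B$ consists of the four unions of two sets $X,Y$ that partition $S$. Let $p,q$ count the outside vertices adjacent to $X,Y$. If $p-q\notin\Phi$, then $(X,Y)$ is a twin block.*

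*Proof.* Galois conjugate eigenvectors have the same support and are orthogonal to the same binary vectors. By minimality, no two eigenvalues of the core are conjugate. Let $W$ be the span of all conjugates of the $u_i$. Put $r=\dim\operatorname{span}B$ and $c=N-r$. Since $W\subseteq B^\perp$ and $\beta\le2^{-c}$, Lemma II.1 gives
$$N/2+1\le k\le\dim W\le c\le6.\tag{2}$$

Note that $e\in B$. If $r=1$, the hypothesis forces $N\le6$. Every eigenvector of $G[S]$ orthogonal to $e$ then extends by zero to an eigenvector of $G$. Hence whichever of $G[S]$ and its complement is connected is strongly uncontrollable, contrary to Theorem II.2. So $r\ge2$, and (2) leaves
$$(N,r)\in\{(6,2),(7,2),(8,2),(8,3),(9,3),(10,4)\}.$$

Except for $(8,2)$, these pairs force $k=c$. The eigenvalues are then integers, and the core spans $B^\perp$.

If $r=2$ or $c=6$, then $|B|=2^r$. Each coordinate on $B$ is then a nonzero, $\{0,1\}$-valued linear function of $r$ free binary coordinates, so it equals one of them. Thus $B$ consists of the unions of $r$ cells.

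For $(8,3)$, take a basis $e,\xi,\zeta$ of $\operatorname{span}B$ contained in $B$. The values of $(\xi,\zeta)$ divide $S$ into three or four classes. Lemma V.2 excludes four, and three classes again give $r$ cells.

Cells have at least two elements, because $S$ is the support of the core. The two facts about links now leave only the sizes excluded by Lemma V.1. Therefore $(N,r)=(8,2)$, with two cells $X,Y$.

Let $I_X,I_Y$ be the coordinate projections, so that $L_S=L(G[S])+pI_X+qI_Y$. An integer eigenvalue of $L_S$ equals $p+j$ or $q+j$ with $0\le j\le8$. In the first case, $j$ is an eigenvalue of $L(G[S])+\tau I_Y$ for $\tau=q-p$. For fixed $j$, eigenvectors belonging to different values of $\tau$ have orthogonal $Y$-parts. So these parts vanish for all but finitely many $\tau$. The second case is symmetric. Hence there is a fixed finite set $\Phi$ such that, for $p-q\notin\Phi$, every $u_i$ with integer eigenvalue is supported in one cell.

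By minimality, not all the $u_i$ are of this kind. By (2), we have $k=5$ and $W=B^\perp$, and exactly one eigenvalue, say that of $u_5$, is irrational. The plane spanned by $u_5$ and its conjugate is the orthogonal complement of $u_1,\dots,u_4$ in $W$. It is therefore spanned by rational vectors $x$ and $y$, supported in $X$ and $Y$ respectively. By minimality, $x$ and the $u_i$ supported in $X$ cover $\{0,1\}^X$, and likewise for $Y$. These covers have $|X|-1$ and $|Y|-1$ members, so (F) gives $|X|=|Y|=4$.

Up to complementation, three orthogonal vectors with zero sum must cover the four singletons and three bisections of $X$. Their contributions are as follows:

- a Faria vector covers two singletons and one bisection;
- a vector with support of size three covers only one singleton;
- a vector with full support covers no singleton and at most two bisections.

Thus two of the three are Faria vectors, and the third is proportional to $(1,1,-1,-1)$. The same holds for $Y$.

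The adjacency matrix between $X$ and $Y$ is a constant matrix plus a nonzero multiple of $xy^T$. Its entries are binary, so $x$ and $y$ each take only two values. Hence the four Faria vectors are eigenvectors, and (a) and (b) of Definition IV.1 hold. Condition (c) follows because the spectrum is simple. ∎

### B. The main result

**Theorem V.2.** *As $n\to\infty$,*
$$s(n)\sim4^{n-7}g(n-8),$$
*and $G(n,1/2)$ is strongly uncontrollable with probability $(2^{18}+o(1))\,n^8\,64^{-n}$. In both the labelled and the unlabelled count, all but a fraction $o(1)$ of the strongly uncontrollable graphs contain a twin block and have exactly four twin pairs.*

*Proof.* For fixed $N$, $G[S]$ and $B$, the number of isomorphism classes containing such a core is at most
$$|B|^{n-N}g(n-N)=O(n^N\beta^ng(n)).$$
In the case of two cells, requiring $p-q\in\Phi$ gains a factor $O(n^{-1/2})$. By Corollary III.1 and Theorem V.1, all but $o(n^864^{-n}g(n))$ strongly uncontrollable graphs therefore contain a twin block.

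There are at most $8\cdot4^{n-8}g(n-8)$ isomorphism classes of graphs with a marked twin block. Those with $p=q$ contribute $O(n^{-1/2})$ times this bound. Every other graph is counted at least twice, through $(X,Y)$ and $(Y,X)$. Thus
$$s(n)\le(1+o(1))\,4^{n-7}g(n-8).$$

Conversely, the number of labelled graphs with a marked twin block is
$$\frac{n!}{(n-8)!}\cdot\frac8{16}\cdot4^{n-8}\,2^{\binom{n-8}2}.$$
By Theorem IV.1, almost all are strongly uncontrollable, have exactly four twin pairs, and have $p\ne q$. Such a graph determines $\{X,Y\}$, so it is counted exactly twice. This gives $(2^{18}+o(1))\,n^864^{-n}2^{\binom n2}$ labelled graphs. Each has at least $16$ automorphisms, so they form at least $(1-o(1))\,4^{n-7}g(n-8)$ isomorphism classes.

Finally, a class with a twin block has at most $n!/16$ labellings, and any other class has at most $n!$. The unlabelled upper bounds therefore give the matching labelled upper bound. ∎

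## VI. Conclusion

We have determined the asymptotic number of strongly uncontrollable graphs for the Laplacian consensus dynamics, including the leading constant. Almost all of them owe their uncontrollability to four twin pairs, while the remaining nodes form an essentially arbitrary graph. These results are asymptotic, and they do not settle the conjecture in [3] that the adjacency matrix admits no strongly uncontrollable graphs.

## Appendix A: Proof of Lemma V.1

### A. Parity

Scale the $u_i$ to be integer vectors with coprime entries, and identify their reductions $\bar u_i$ modulo $2$ with subsets of $S$. Let $\Lambda$ be the $\mathbb F_2$-space of subsets that meet every cell evenly. The reduction $\bar L$ of $L_S$ acts on $\Lambda$, with the eigenvalues of the core modulo $2$ as its eigenvalues. These divide the $u_i$ into *class* $0$ and *class* $1$.

The span $\mathcal C$ of the $\bar u_i$ is self-orthogonal. It is the direct sum $\mathcal C_0\oplus\mathcal C_1$ of the spans of the two classes, so $\bar L^2=\bar L$ on $\mathcal C$.

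Call a two-element member of $\mathcal C$ a *duad*. Duads lie within cells and are pairwise disjoint. A duad that is an eigenvector of $\bar L$ is a twin pair. We make two observations.

**(P1)** No $b$ makes every $u_i\cdot b$ odd. Hence some class contains an odd number of $\bar u_i$ with sum zero. If that class has at most four members, this dependency is a *triangle*, consisting of the three nonzero elements of a plane.

Call $u_i$ *critical* if some $b$ makes all the other products odd. Suppose that only one class contains an odd dependency, and that it has at most four members. Then two members of its triangle are not repeated modulo $2$, and both are critical.

**(P2)** Let $u$ be critical, with witness $b$. Then the support of $u$ is covered by duads. On each such duad $\{v,w\}$, we have $u_w=-u_v$ if $b_v=b_w$, and $u_w=u_v$ otherwise. In particular, $\bar u$ is a sum of duads.

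To see this, note that $\sum_vu_v(-1)^{b'_v}$ vanishes for every $b'\in b+\mathcal C^\perp$. The functions $(-1)^{b'_v}$ are signed characters of $\mathcal C^\perp$. Two of them agree up to sign exactly when their vertices form a duad, and distinct characters are linearly independent.

### B. Cells of size three

Linked cells are joined by a perfect matching or its complement, so no cell contains twins. The inner product on $\Lambda$ is alternating and nondegenerate. Each generalized eigenspace of $\bar L$ is therefore nondegenerate, of even dimension. The class in (P1) spans a totally isotropic subspace of dimension at least two, so it has four or six members.

*Four members.* The other class has at most two members, so there are two critical vectors $u_1,u_2$. They span a plane of sums of duads that contains no duad. Each cell contains at most one duad, so we may write $\bar u_1=D_2+D_3$ and $\bar u_2=D_1+D_3$.

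Since $u_1$ sums to zero on each cell, (P2) shows that its witness is even on $D_2$ and $D_3$. The witness is then odd on $D_1$, so $u_1$ vanishes on $D_1$. Likewise $u_2$ vanishes on $D_2$. On $D_3$, both are nonzero multiples of the same Faria vector, contrary to orthogonality.

*Six members.* Now $\mathcal C$ has no duads, so no vector is critical. As $\dim\mathcal C\le3$, we may view the $\bar u_i$ as six points of the Fano plane, with multiplicity. Every line contains at least two of them. The three lines through an unoccupied point therefore contain exactly two each. So the core splits into three pairs $u,u'$, each with $(u\cdot\sigma)(u'\cdot\sigma)=0$ for all sign vectors $\sigma$ arising from some coset of $\mathcal C^\perp$.

We claim that some vertex $v$ lies in no four-element member of $\mathcal C$. Otherwise two such members meet the first cell in different pairs. By self-orthogonality, they also meet a common second cell in different pairs. A four-element member meeting the third cell cannot be orthogonal to both, which proves the claim.

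For $w\ne v$, the character $\sigma_v\sigma_w$ is thus distinct from that of every other quadratic monomial. Hence $u_vu'_w+u_wu'_v=0$. Summing over $w\ne v$ gives $u_vu'_v=0$, and then $u_v=u'_v=0$. So the entire core vanishes at $v$, a contradiction.

### C. One cell of size four

We need two auxiliary results.

**Lemma A.1.** *Let $M$ be a matrix over $\mathbb Z[1/2]$ with distinct integer eigenvalues, self-adjoint for a form that is nondegenerate modulo $3$. Reduce its primitive integer eigenvectors modulo $3$, and suppose that the distinct lines they span are dependent. Then a minimal dependent set spans a subspace of dimension at least two that is orthogonal to every eigenvector. Moreover, four eigenvalues are congruent modulo $3$.*

*Proof.* The set has at least three members, all with the same eigenvalue modulo $3$. Any eigenvector is orthogonal to all members other than itself, and those members already span the subspace. The subspace is thus totally isotropic. It lies in a nondegenerate generalized eigenspace, which must have dimension at least four. ∎

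**Lemma A.2.** *Let $M$ be a real symmetric matrix of order $d\ge3$ with a connected graph, integer diagonal entries, and integer eigenvalues $\lambda_1>\dots>\lambda_d$. Then $\lambda_1-\lambda_d\le1+\sum_{i<j}M_{ij}^2$.*

*Proof.* Let $\mu_1\ge\dots\ge\mu_d$ be the diagonal entries, and put $\Delta_j=\sum_{i\le j}(\lambda_i-\mu_i)$. By Ky Fan's inequality and connectedness, $\Delta_j\ge1$ for $j<d$. Hence
$$
\begin{aligned}
2\sum_{i<j}M_{ij}^2&=\sum_{j<d}\Delta_j(\lambda_j-\lambda_{j+1}+\mu_j-\mu_{j+1})\\
&\ge(\lambda_1-\lambda_d)+(\mu_1-\mu_d)+\Delta_1+\Delta_{d-1}-2\\
&=2(\lambda_1-\lambda_d)-2.\qquad∎
\end{aligned}
$$

Let the cells be the pairs $P_1,\dots,P_m$ and the four-element set $X$. Let $d_i$ be the Faria vector of $P_i$. Let $h_1,h_2,h_3$ be orthonormal vectors on $X$ with zero sum and entries $\pm1/2$. Write
$$u=\sum\alpha_id_i+\sum\eta_jh_j,\qquad\text{so that}\qquad |u|^2=2|\alpha|^2+|\eta|^2.$$
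In this basis, $L$ has an integer matrix $M$. If $P_i$ and $P_j$ are linked, their entry is $\pm1$. If $P_i$ is linked to $X$, the $X$-part of $Ld_i$ is $\pm2h_j$ for one $j$.

Let $a$ count the pairs linked to $X$, and let $\ell$ count the links among the pairs. Put $\pi=1$ if $G[X]$ is a path, and $\pi=0$ otherwise.

*Step 1: reduction modulo $3$.* Project the binary vectors onto the span of the core and reduce modulo $3$. The result contains every vector whose $\eta$-part has $0$, $1$ or $3$ nonzero entries. Hence $|\eta|^2=2$ for every vector over $\mathbb F_3$ that is orthogonal to none of the $u_i$.

Suppose that the distinct lines spanned by the $u_i$ are independent. Take their inner products as the first $j$ coordinates. The quadratic form $|\eta|^2$ is constant on $\{\pm1\}^j\times\mathbb F_3^{m+3-j}$, so it is a combination of the squares of those $j$ coordinates. The projection onto the $\eta$-part then commutes with $M$ modulo $3$. This gives $a=0$, which is impossible. So Lemma A.1 applies.

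*Step 2: a bound on the eigenvalues.* Use the orthonormal basis consisting of the $d_i/\sqrt2$ and three vectors on $X$. If $\pi=1$, take the $h_j$. Otherwise take an eigenbasis of $G[X]$. After relabelling and before normalization, it can be chosen as one of
$$(1,-1,0,0),\ (0,0,1,-1),\ (1,1,-1,-1);$$
$$(1,-1,0,0),\ (1,1,-2,0),\ (1,1,1,-3).$$
The resulting symmetric matrix has integer diagonal, and its squared entries above the diagonal sum to $2a+\ell+\pi\le10$.

Neither $(1,1,-2,0)$ nor $(1,1,1,-3)$ is orthogonal to any $h_j$, so they lie in the same connected component of this matrix. The projections onto the components therefore have entries in $\mathbb Z[1/2]$. Consequently the dependent set and the four congruent eigenvalues of Lemma A.1 belong to one component.

These eigenvalues span an interval of length at least $9$. By Lemma A.2, the squared entries above the diagonal in that component sum to at least $8$. It follows that $m=3$, that the component contains all three $d_i$, and that
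$$2a+\ell+\pi\ge8.\tag{3}$$
Lemma A.2 also shows that the four eigenvalues are $\lambda,\lambda+3,\lambda+6,\lambda+9$. Two are even and two are odd, so each parity class has at most four members.

*Step 3: reduction modulo $2$.* Shift $L$ by an integer so that $\bar LX=0$. The space $\mathcal R=\langle P_1,P_2,P_3,X\rangle$ is invariant, with
$$\bar LP_i=\sum_jm_{ij}P_j+a_iX.$$
Here $a_i$, and $m_{ij}$ for $i\ne j$, indicate links.

The quotient $\Lambda/\mathcal R$ is a symplectic plane. So $\bar L$ has a single eigenvalue $\gamma$ on it, and the image of $\mathcal C$ in it has dimension at most one. The class different from $\gamma$ lies in $\mathcal R$. If $\pi=1$, then $\gamma=0$, because the path has characteristic polynomial $x(x-2)(x^2-4x+2)$. Thus $\gamma=1$ implies $a=3$ and $\ell\ge2$, by (3).

If $\bar u_i\in\mathcal R$, then the $\eta$-part of $u_i$ is even. Orthogonality therefore gives:

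**(O)** Two members of the core whose reductions lie in $\mathcal R$ have orthogonal images in $\mathcal R/\langle X\rangle\cong\mathbb F_2^3$.

A totally isotropic subspace of $\mathbb F_2^3$ has dimension at most one. So a triangle in the class different from $\gamma$ has the form $\{X,z,z+X\}$, where $z$ is a sum of two pairs. In that case $\gamma=1$.

We next claim that *at most one $P_i$ belongs to $\mathcal C$, and it is linked to zero or two other pairs.* The second assertion follows from the $P_i$-coefficient of $\bar L^2P_i=\bar LP_i$.

Suppose that two pairs lie in $\mathcal C$. As $\ell\ge1$, we have $\ell=3$. The same equation then gives $(m_{ij})=J+cI$, where $J$ is the all ones matrix. Its $c$-eigenspace is the plane of even weight vectors.

- If $c\ne\gamma$, then $\mathcal C_c\subseteq\mathcal R$ maps onto that plane, contrary to (O).
- If $c=\gamma$, the bound on class sizes forces $\gamma=1$, so $a=3$. Then $\bar LP_1=P_2+P_3+X$ while $\bar L^2P_1=P_2+P_3$, and likewise for the other pairs. This is a contradiction.

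The claim follows.

*Step 4: both classes contain a triangle.* Then $\gamma=1$, and class $0$ is $\{X,z,z+X\}$ with, say, $z=P_1+P_2$. Class $1$ has a member $w\in\mathcal R$. Its image in $\mathbb F_2^3$ is nonzero, is orthogonal to $(1,1,0)$ by (O), and has eigenvalue $1$. Since $\ell\ge2$, it is $(1,1,1)$. Since $a=3$, we obtain $w=P_1+P_2+P_3+X$.

Thus $P_3\in\mathcal C$, and so $P_1\notin\mathcal C$. Choose $b$ to be even on $z$ and $w$, odd on the other four $\bar u_i$, and odd on $P_1$. It is then odd on all three pairs. Complementing $b$ on some of the pairs gives eight vectors with the same parities. By Theorem II.3, at most four are orthogonal to the eigenvector reducing to $z$, and at most three to the one reducing to $w$. Some vector is left uncovered.

*Step 5: only one class contains a triangle.* By (P1), (P2) and the claim, its plane $\mathcal T$ lies in $\langle P_1,D,D'\rangle$. Here $D,D'$ is a bisection of $X$, and $P_1$ can occur only if $P_1\in\mathcal C$. The plane $\mathcal T$ meets $\mathcal R$ nontrivially.

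If $\mathcal T$ contains $P_1$ or $P_1+X$, then $P_1$ is linked to no other pair. By (3), we have $a=3$ and $\pi=1$, so $\gamma=0$ and the triangle is in class $0$. This contradicts $\bar LP_1\ne0$. Hence $\mathcal T=\langle X,D+\epsilon P_1\rangle\subseteq\ker\bar L$ for some $\epsilon\in\{0,1\}$, and $\gamma=0$. Three cases remain.

1. *$\epsilon=0$.* Then $D$ and $D'$ are twin pairs. The totally isotropic subspace from Lemma A.1 is orthogonal to their Faria vectors. On the orthogonal complement of these vectors, the form modulo $3$ is $-\alpha_1^2-\alpha_2^2-\alpha_3^2+\eta_1^2$. Its discriminant is not a square, so it has no totally isotropic plane.

2. *$\epsilon=1$ and $P_1$ is linked to both other pairs.* From $\bar LD=\bar LP_1$ we get $a_2=a_3=1$. The image $(1+m_{11},1,1)$ of $P_1+\bar LP_1$ is in the kernel of $(m_{ij})$. By the bound on class sizes, zero is a simple eigenvalue of this symmetric matrix, so the vector is not isotropic. Thus $m_{11}=0$, and $\bar L^2P_1=\bar LP_1$ gives $a_1=0$. Now (3) forces $\pi=1$. But $\bar LD$ has no $X$-part, so $D$ is a twin pair of the path $G[X]$, which has none.

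3. *$\epsilon=1$ and $P_1$ is linked to no other pair.* Then $\ell=1$, $a=3$ and $\pi=1$, so $\bar LD=m_{11}P_1+X$. Hence $D$ consists of the two ends or the two middle vertices of the path, and $h=(1_D-1_{D'})/2$ is an eigenvector of the path. The $X$-parts of $Ld_2$ and $Ld_3$ are $\pm2h$. The same must hold for $Ld_1$, since all three $d_i$ lie in one component. The squared entries above the diagonal in that component then sum to $7$, contrary to Step 2. ∎

## Appendix B: Proof of Lemma V.2

Negate the coordinates in $K_3\cup K_4$. We obtain five orthogonal vectors that minimally cover the sign vectors, each having the same sum on all four classes. Call a vector *null* if this sum is zero, and let $h$ be the number of null vectors. Then $1\le h\le4$, since $e$ must be covered and the null vectors lie in a space of dimension four. Rename the other vectors $u_1,\dots,u_m$, where $m=5-h$, and scale their class sums to be $1$.

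Call $\sigma$ *admissible* if it is zero or a sign vector on each class, and is orthogonal to no null vector. Admissible vectors exist by minimality. Filling the zero classes with constant signs gives:

**(A)** If an admissible $\sigma$ vanishes on $j$ classes, then the numbers $u_i\cdot\sigma$ include $j,j-2,\dots,-j$. In particular, $\sigma$ is nonzero on at least $h$ classes.

### A. The case $h\le3$

*Step 1: no two null vectors are nonzero on the same class.* Suppose that $x$ and $y$ are both nonzero on $K$. By (F), some sign vector $\sigma$ on $K$ is orthogonal to neither. This contradicts (A) if $h=2$.

Let $z$ be a third null vector. If $z$ is nonzero on another class, take a sign vector $\sigma'$ there with $z\cdot\sigma'\ne0$. Each null vector is orthogonal to at most one of $\sigma,\sigma',\sigma\pm\sigma'$, so one of these is admissible, contrary to (A). Thus $z$ is supported in $K$, and by symmetry so are $x$ and $y$. Restricting an admissible vector to $K$ again contradicts (A).

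*Step 2: a quadratic form.* Put
$$U=\sum_iu_i,\qquad Q(\sigma)=\sum_{i<j}(u_i\cdot\sigma)(u_j\cdot\sigma).$$
By orthogonality, $Q$ has trace zero. We compute this trace class by class.

For each null vector $x$, choose a class $K_x$ on which it is nonzero, and let $K^*$ be the union of the chosen classes. For admissible $\sigma$ supported in $K^*$, (A) shows that the numbers $u_i\cdot\sigma$ are exactly $m-1,m-3,\dots,1-m$. Therefore
$$U\cdot\sigma=0,\qquad Q(\sigma)=-\tbinom{m+1}3.\tag{4}$$

Reversing the signs on $K=K_x$ shows that $x|_K$ and $U|_K$ cover the sign vectors on $K$. By (F), there are $v,w\in K$ such that $x|_K$ is a multiple of $d_K=e_v-e_w$ and $U|_K=\frac m2(e_v+e_w)$. This holds for every class on which $x$ is nonzero.

Next, let $\sigma'$ be a sign vector on a class outside $K^*$, and suppose that both $\sigma\pm\sigma'$ are admissible. By (A), the numbers $u_i\cdot(\sigma\pm\sigma')$ include $m-2,\dots,2-m$, so $Q(\sigma\pm\sigma')=-\binom m3$. Averaging and using (4) gives
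$$Q(\sigma')=\tbinom m2.\tag{5}$$
In particular, a class on which all null vectors vanish contributes $\binom m2$ to the trace.

Suppose that $x$ is also nonzero on a class $K'\ne K_x$, with $d_{K'}=e_v-e_w$. Equation (5) applies whenever $\sigma'_v=\sigma'_w=1$, and then $U\cdot\sigma'=m$. These two equations force $u_i\cdot\sigma'=1$ for all $i$. So the core vanishes on $K'\setminus\{v,w\}$, and $|K'|=2$. By symmetry, $|K_x|=2$.

Put
$$\delta_x=-Q(d_{K_x})=\tfrac12\sum_i(u_i\cdot d_{K_x})^2\ge0.$$
If $x$ is supported in one class, then $\delta_x=0$ by orthogonality. Otherwise, averaging (4) over signs shows that $\delta_x$ does not depend on the choice of $K_x$. Each additional class $K'$ of $x$ thus contributes $\frac12\binom m2-\frac12\delta_x$.

For a chosen class $K$, put $z_K=1_K-e_v-e_w$. Averaging (4) in two ways gives
$$\sum_{K}Q(z_K)=\sum_K\ \sum_{u\in K\setminus\{v,w\}}Q(e_u)=-\tbinom{m+1}3+\sum_x\delta_x.$$
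Since $u_i\cdot(e_v+e_w)=1-u_i\cdot z_K$ and $U\cdot z_K=0$, we also have $Q(e_v+e_w)=\binom m2+Q(z_K)$. Hence $K^*$ contributes
$$\tfrac h2\tbinom m2-\tfrac32\tbinom{m+1}3+\sum_x\delta_x.$$

Let $x$ be nonzero on $j_x$ classes, and put $J=\sum_x(j_x-1)$. Adding the contributions and doubling, we find
$$0=(2-J)\tbinom m2+\sum_x(3-j_x)\,\delta_x.\tag{6}$$

*Step 3: the contradiction.* The right side of (6) is positive if $J\le1$. If $J\ge2$, at least three classes have size two, so all four do. Then $\sum_x\delta_x=\binom{m+1}3>0$, and (6) forces $j_x=3$ for some $x$. Write $x=c_1d_1+c_2d_2+c_3d_3$, indexing the classes accordingly.

If $h=2$, the other null vector is a multiple of $d_4$. Then $u_i\cdot d_4=0$, and each $u_i\cdot d_j$ is an even integer by (A). For a suitable sign, $d_1\pm d_2+1_{K_3}+d_4$ is admissible. Its product with every $u_i$ is odd, so it is uncovered.

If $h=1$, then $u_i\cdot d_j$ is an odd integer for $j\le3$, by (A). The $|c_j|$ are equal, since otherwise (5) would give $Q(d_j)>0$ for some $j$. But then $u_i\cdot x\ne0$, contrary to orthogonality.

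### B. The case $h=4$

By (A), no admissible vector is constant on a class. So all classes have size two, and the null vectors span the space generated by the four Faria vectors $d_K$. In the original coordinates, the fifth eigenvector is $1_{K_1\cup K_2}-1_{K_3\cup K_4}$, with eigenvalue $\lambda$, say. Call $K_1,K_2$ *mates*, and likewise $K_3,K_4$.

Let $M$ be the matrix of $L-\lambda I$ in the basis $(d_K)$. Let $\epsilon_K$ indicate whether $K$ is an edge, and let $n_{KK'}$ count the edges between $K$ and $K'$. The eigenvalue equation for the fifth vector gives
$$M_{KK}=2\epsilon_K+\tfrac12\sum_{K'\ne K}\pm n_{KK'},$$
with a plus sign only for the mate of $K$. Also,
$$|M_{KK'}|\le\tfrac12\min(n_{KK'},\,4-n_{KK'}).$$
By Gershgorin's theorem, the eigenvalues of $M$ lie in $[-4,4]$, so no four are congruent modulo $3$. By Lemma A.1, the distinct lines spanned by the null vectors modulo $3$ are independent.

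By (A), every vector in $\mathbb F_3^4$ that is orthogonal to none of these lines has no zero coordinate. A linear form that is nowhere zero on $\{\pm1\}^j\times\mathbb F_3^{4-j}$ is one of the first $j$ coordinates, up to sign. Thus each $d_K$ is an eigenvector of $M$ modulo $3$. The off-diagonal entries of $M$ lie in $\{0,\pm\frac12,\pm1\}$, so they vanish.

All four classes are therefore twin pairs, and $n_{KK'}\in\{0,4\}$. The numbers $M_{KK}$ are distinct, even and nonzero, so they are $\pm2$ and $\pm4$. The class with value $4$ is joined only to its mate. The class with value $-4$ is joined to both classes other than its mate, and not to its mate. These two classes are then both joined and not joined, whether or not they are mates. This contradiction completes the proof. ∎

## References

[1] A. Rahmani, M. Ji, M. Mesbahi, and M. Egerstedt, "Controllability of multi-agent systems from a graph-theoretic perspective," *SIAM J. Control Optim.*, vol. 48, 2009.

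[2] C. O. Aguilar and B. Gharesifard, "Graph controllability classes for the Laplacian leader-follower dynamics," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[3] C. O. Aguilar, "Strongly uncontrollable network topologies," arXiv:1911.06398.

[4] L. Ballotta et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787.

[5] T. Tao and V. Vu, "Random matrices have simple spectrum," *Combinatorica*, vol. 37, 2017.

[6] S. O'Rourke and B. Touri, "On a conjecture of Godsil concerning controllable random graphs," *SIAM J. Control Optim.*, vol. 54, 2016.

[7] N. Christoffersen, K. Luh, H. H. Nguyen, and J. Wang, "Eigenvalue gaps of the Laplacian of random graphs," arXiv:2501.00234.

[8] F. Harary and E. M. Palmer, *Graphical Enumeration*. Academic Press, 1973.

[9] D. Saxton, "Essential covers of the cube by hyperplanes," *J. Combin. Theory Ser. A*, vol. 120, 2013.

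[10] H. Wu and N. Yang, "Proof of the weighted permanent conjecture," arXiv:2612.29378.

[11] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, 1945.

[12] A. Sárközy and E. Szemerédi, "Über ein Problem von Erdős und Moser," *Acta Arith.*, vol. 11, 1965.
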